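\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\eps{\epsilon}
\newcommand\Os{O_{*}}
\newcommand\cS{\mathcal S}
\newcommand\PP{\mathbb P}
\newcommand\fl[1]{\lfloor #1\rfloor}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{KPZ fluctuations and condensation in a heavily loaded priority queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the heavy traffic waiting time laws of the prioritising exclusion process, a single server queue in which customers overtake less urgent neighbours at a fixed rate $p$. The queue is stationary with load $1-\eps$. Interarrival times, service times and priorities are independent i.i.d.\ sequences, and the times have all moments finite. With finitely many classes, service follows Kleinrock's accumulating priority rule to leading order, with explicit rates, and waiting times have Gaussian corrections of order $\eps^{-1/2}$. With continuously distributed priorities, the corrections at any interior priority level have order $\eps^{-2/3}$ and lie in the Kardar--Parisi--Zhang class. Their joint limit is a functional of the Airy sheet. For Poisson arrivals, the limiting density for one customer is the Pr\"ahofer--Spohn scaling function. Continuous priorities also give a condensation transition. When $p$ exceeds the service rate $\mu$, a fraction $1-\mu/p$ of the queue comes from the least urgent $O(\eps)$ fraction of arrivals, and these customers wait for times of order $\eps^{-2}$.
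\end{abstract}

\section{Introduction}

In this paper we study waiting times in the prioritising exclusion process (PEP) of de Gier and Finn \cite{dGF} when the load is close to one. The PEP is a single server queue without a central scheduler: a customer standing directly behind a less urgent one changes places with them at rate $p$. The customers therefore move as in a totally asymmetric simple exclusion process (TASEP), on a lattice that gains sites at one end and loses them at the other.

The PEP was designed as a stochastic counterpart of Kleinrock's accumulating priority queue (APQ) \cite{Kl}. In the APQ a class $j$ customer who has waited for time $t$ has priority $b_jt$, and the highest priority is served first. Its waiting time distributions are known for any number of classes \cite{STZ}. For the PEP with two classes, de Gier and Finn found exact local stationary laws for the overloaded queue, and approximate mean waiting times for the stable queue. They left open the precise relation between the two models, and the calculation of waiting time distributions. We answer both questions in heavy traffic, for any number of classes and without assuming exponential times.

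A tagged customer in the PEP overtakes some neighbours and is overtaken by others, like a second class particle in the TASEP. On the infinite lattice such a particle is well understood. At a shock it has Gaussian fluctuations \cite{FF}. In a stationary medium it has fluctuations of order $t^{2/3}$, described by the scaling function of Pr\"ahofer and Spohn \cite{PS,Pi}. It can be represented as a competition interface \cite{FP}, and its scaling limit is an interface in the directed landscape \cite{RV,DOV}. This $t^{2/3}$ behaviour is characteristic of the Kardar--Parisi--Zhang (KPZ) class \cite{KPZ}. In queueing theory KPZ laws are familiar for long series of servers \cite{GW,Jo}. We know of no earlier example in the heavy traffic limit of a single server.

Our main result, Theorem~\ref{thm:kpz}, gives such an example. When priorities are continuously distributed, a customer who finds a queue of length $n$ waits for a time proportional to $n$, with a KPZ correction of order $n^{2/3}$. With finitely many classes the correction is Gaussian, and the leading term is that of an APQ (Theorem~\ref{thm:finite}). For continuous priorities and fast overtaking, a positive fraction of the queue condenses at the lowest priority (Theorem~\ref{thm:cond}). This resembles the condensation in exclusion models with random hopping rates \cite{Ev,KF}, although here all the rates are equal.

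All three theorems come from an exact formula for the order of service, which is a last passage problem between the two moving ends of the queue. It extends the envelope property of Sepp\"al\"ainen \cite{Se} to these boundaries. The main results that we use without proof are a tail bound of Ledoux and Rider \cite{LR}, and the convergence of the TASEP to the Airy sheet, due to Aggarwal, Corwin and Hegde \cite{ACH}.

\subsection{The model}

Customers are labelled by $m\in\mathbb Z$ in order of arrival. Customer $m$ arrives at time $T_m$, with $T_0=0$, and carries a mark $U_m$. The marks are i.i.d.\ and uniform on $(0,1)$, and small marks are urgent. We consider two cases.
\begin{itemize}
\item[(F)] There are $N\ge2$ classes. We fix $0=u_0<u_1<\dots<u_N=1$, and customer $m$ has class $j$ if $u_{j-1}<U_m\le u_j$.
\item[(C)] Priorities are continuous, so that each mark is its own class.
\end{itemize}

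We number the lattice sites in a fixed frame, in which customer $m$ joins the queue at site $m$. Services are completed at the times
\begin{equation}
S_x=\max(S_{x-1},T_x)+(1-\eps)s_x, \label{eq:lindley}
\end{equation}
and whoever occupies site $x$ at time $S_x$ leaves. Bond $x$ joins sites $x$ and $x+1$, and carries a Poisson clock of rate $p>0$. It is \emph{active} for $T_{x+1}\le t<S_x$, when both of its sites are in the queue. If an active bond $x$ rings, and the customer at $x+1$ is of a more urgent class than the customer at $x$, the two change places.

We assume throughout that $(T_m-T_{m-1})$ and $(s_x)$ are i.i.d.\ sequences of positive variables, with mean one and all moments finite. Their variances are $c_a^2$ and $c_s^2$, and we require $\gamma^2=c_a^2+c_s^2>0$. These two sequences, the marks and the clocks are mutually independent, and their laws do not depend on $\eps$. We take the stationary solution of \eqref{eq:lindley}. The queue then empties infinitely often in the past, so the process is well defined.

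With $N=2$ and exponential times this is the model of \cite{dGF}, with total arrival rate $1$, high priority arrival rate $u_1$ and service rate $\mu=1/(1-\eps)$.

\subsection{Heavy traffic}

As in \cite{dGF}, the waiting time $W_m$ of customer $m$ is the whole time from arrival to departure. We compare it with
\[
V_m=S_m-T_m,
\]
the waiting time of the same customer under first come first served. All limits are taken as $\eps\to0$, and $\Rightarrow$ denotes convergence in law. Classical heavy traffic theory \cite{Ki,IW} gives, locally uniformly in $t$,
\begin{equation}
\eps V_{\fl{t/\eps^2}}\Rightarrow R(t)=\sup_{s\le t}\{X(t)-X(s)\}, \label{eq:rbm}
\end{equation}
where $X$ is a two-sided Brownian motion with drift $-1$ and variance $\gamma^2$. In particular $R(0)$ is exponential with mean $\gamma^2/2$.

For $0\le u<1$ define
\begin{equation}
b(u)=\sqrt{(1+p)^2-4pu},\qquad \alpha(u)=\frac{1+p-b(u)}{2p},\qquad \chi(u)=\alpha(u)(1-\alpha(u)).
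\end{equation}
Here $\alpha(u)$ is the density found in \cite{dGF} at the arrival end, when a fraction $u$ of the arrivals have high priority. It is strictly convex, and
\begin{equation}
u=\alpha+p\chi,\qquad b=1+p(1-2\alpha),\qquad \alpha'=1/b. \label{eq:ident}
\end{equation}
As $u\uparrow1$ it tends to $\min(1,1/p)$. We set $\alpha(1)=1$ and $\chi(1)=0$, so that $\alpha$ has a jump at $u=1$ of size
\[
\nu=\max(0,1-1/p).
\]
Finally, for $0<u<1$, define $\sigma(u)>0$ by
\begin{equation}
\sigma^2=\frac{u(1-u)+p^2\chi^2c_a^2}{b\chi}=1+\frac{p^2\chi}{b}\,(c_a^2-1). \label{eq:sigma}
\end{equation}
For Poisson arrivals $\sigma=1$.

\subsection{Waiting times}

In case (F) write $\alpha_j,\chi_j,\sigma_j$ for the values at $u_j$, and put
\begin{equation}
b_j=\frac{u_j-u_{j-1}}{\alpha_j-\alpha_{j-1}}=1+p(1-\alpha_{j-1}-\alpha_j). \label{eq:bj}
\end{equation}

\begin{theorem}\label{thm:finite}
Consider case (F).

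(i) Fix $K,\delta>0$. With probability tending to one, every customer $i$ with $|i|\le K\eps^{-2}$ satisfies
\[
|b_jW_i-V_i|\le\eps^{-1/2-\delta},
\]
where $j$ is the class of $i$.

(ii) Given that customer $0$ has class $j$, the variable $(b_jW_0-V_0)/\sqrt{V_0/b_j}$ converges in law to a centred Gaussian with variance
\begin{equation}
c_s^2\,|1-b_j|+p\,\frac{\chi_{j-1}\sigma_{j-1}^2+\chi_j\sigma_j^2}{\alpha_j-\alpha_{j-1}}, \label{eq:var}
\end{equation}
where $\chi_0\sigma_0^2=\chi_N\sigma_N^2=0$. The convergence holds jointly with $\eps V_0\Rightarrow R(0)$, and the two limits are independent.
\end{theorem}

Part (i) is the relation between the PEP and the APQ. Each customer leaves when its accumulated priority, at rate $b_j$, reaches $V_i$. This level is of order $\eps^{-1}$, and is the same for customers who are present together, up to an error of the size allowed in (i). Random overtaking thus carries out Kleinrock's rule with the rates \eqref{eq:bj}.

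The variance \eqref{eq:var} diverges as an interior class becomes narrow. To describe what replaces it, let $\cS(\xi,\zeta)$ be the Airy sheet \cite{DOV}. It is normalised so that $\cS(\xi,0)$ has the law of $\mathcal A(\xi)-\xi^2$, where $\mathcal A$ is the Airy$_2$ process. Let $B$ be an independent two-sided Brownian motion with $\operatorname{Var}B(\xi)=2|\xi|$. Define
\begin{equation}
\Xi_\theta(\zeta)=\argmax_{\xi\in\mathbb R}\{\sigma B(\xi)-\theta\xi+\cS(\xi,\zeta)\},\qquad
Z_\theta(\xi)=\inf\{\zeta:\Xi_\theta(\zeta)\ge\xi\}, \label{eq:Z}
\end{equation}
taking the largest maximiser if there are several.

\begin{theorem}\label{thm:kpz}
Consider case (C). Fix $u\in(0,1)$, write $b,\chi,\sigma$ for the values at $u$, and set
\begin{equation}
\tau=V_0/b,\qquad w=2\chi^{1/3}(p\tau)^{2/3},\qquad \eta=\chi^{2/3}(p\tau)^{1/3}. \label{eq:scales}
\end{equation}
Fix distinct reals $\xi_1,\dots,\xi_r$, and any reals $\theta_1,\dots,\theta_r$. Give customer $i_l=\fl{w\xi_l/b}$ the mark $u+\theta_l b\eta/w$, and leave the other marks random. Then
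\begin{equation}
\Big(\frac{W_{i_l}-\tau}{w/b}\Big)_{1\le l\le r}\Rightarrow\big(Z_{\theta_l}(\xi_l)-\xi_l\big)_{1\le l\le r}. \label{eq:joint}
\end{equation}
The convergence holds jointly with $\eps V_0\Rightarrow R(0)$, and the two limits are independent. In particular, given $U_0=u$,
\begin{equation}
\frac{bW_0-V_0}{2\chi^{1/3}(pV_0/b)^{2/3}}\Rightarrow\argmax_{\xi\in\mathbb R}\{\sigma B(\xi)+\mathcal A(\xi)-\xi^2\}. \label{eq:one}
\end{equation}
\end{theorem}

With probability tending to one the labels $i_l$ are distinct and the assigned marks lie in $(0,1)$, so the statement makes sense. For $\sigma=1$ the limit in \eqref{eq:one} has the Pr\"ahofer--Spohn density $f_{\rm KPZ}$, with variance $0.5105\ldots$ \cite{PS,Pi}. General $\sigma$ corresponds to the family of random initial conditions studied in \cite{CFS}. The limit in \eqref{eq:joint} depends on the interarrival law only through $c_a^2$, and does not depend on the service law.

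Our last result concerns the least urgent customers. Let $Q$ be the number of customers present just after time $S_0$, and let $Q(u)$ be the number of them with marks above $u$. For $\beta\ge1$ put
\[
R_\beta=\sup_{s\le0}\{X(0)-X(s)+(\beta-1)s\}.
\]
This is exponential with mean $\gamma^2/2\beta$, and $R_1=R(0)$.

\begin{theorem}\label{thm:cond}
Consider case (C).

(i) For each $u\in(0,1)$, $Q(u)/Q\to1-\alpha(u)$ in probability. The empirical distribution of the marks in the queue therefore converges weakly, in probability, to
\[
\frac{\mathrm du}{b(u)}+\nu\,\delta_1,
\]
which has an atom if and only if $p>1$.

(ii) Let $p>1$, and for $y>0$ put $\beta=1+y/\nu$. Jointly for any finite set of values of $y$,
\[
\big(\eps Q,\ \eps Q(1-\eps y)\big)\Rightarrow\big(R_1,\ \nu(R_1-R_\beta)\big).
\]
Given $U_0=1-\eps y$, we have $\eps^2W_0\Rightarrow\Theta$, where
\begin{equation}
\mathbb E\,e^{-q\Theta}=\frac{2\beta}{\beta+\sqrt{\beta^2+2\gamma^2q}},\qquad q\ge0. \label{eq:lst}
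\end{equation}
\end{theorem}

Since $R_\beta\to0$ as $y\to\infty$, the customers in (ii) account for the whole of the atom.

\section{The order of service}

We first derive the exact formula, and then the estimates that are common to all three theorems.

\subsection{Height functions}

Rank the customers by class, and within a class by order of arrival. Customers of one class never pass each other, so a ring of an active bond simply sorts its two customers by rank. For bookkeeping, we leave departed customers on their final sites and place future customers on their arrival sites.

Cut the ranking at any point, and call the customers below the cut \emph{low}. Let $L$ be their counting function: $L(0)=0$, and $L(m)-L(m-1)$ is $1$ if customer $m$ is low and $0$ otherwise. We write $L_u$ for the counting function of the customers with marks above $u$.

Let $h(x,t)$ be $L(x)$ minus the number of times that a low customer has been overtaken across bond $x$, up to time $t$, by a customer who is not low. Then $h(x,t)-h(x-1,t)$ indicates a low customer at site $x$. A ring of an active bond $x$ makes the replacement
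\begin{equation}
h(x)\ \mapsto\ \max\{h(x-1),\,h(x+1)-1\}. \label{eq:update}
\end{equation}
On functions with increments in $\{0,1\}$ this map never raises a height, and it commutes with taking maxima and with adding constants. In particular it preserves order. Every such function also satisfies
\begin{equation}
h(y)\ge h(x)+\min(0,y-x). \label{eq:wedge}
\end{equation}

Now start from the wedge $y\mapsto\min(0,y-x)$ at time $s$, and apply \eqref{eq:update} at \emph{every} ring, whether or not the bond is active. Call the height at site $y$ and time $t$ the passage value $\ell(x,s;y,t)$. It is the height function of a TASEP on $\mathbb Z$ with step initial condition. For $t\le s$ we set $\ell(x,s;y,t)=\min(0,y-x)$. By \eqref{eq:wedge},
\begin{equation}
\ell(x,s;y,t)\ge\ell(x,s;x',s')+\ell(x',s';y,t),\qquad s\le s'\le t. \label{eq:triangle}
\end{equation}

\subsection{A last passage formula}

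The best passage value from the arrival end to the service end is
\begin{equation}
\Lambda(m,k)=\max_{x\le k}\ell(m,T_{m+1};x,S_x)\ \le\ \min(0,k-m).
\end{equation}
It does not depend on the marks.

\begin{proposition}\label{prop:exact}
Suppose that $S_{m_0}<T_{m_0+1}$, so that the queue empties at time $S_{m_0}$. For every cut and every $k\ge m_0$,
\begin{equation}
h(k,S_k)=\max_{m\ge m_0}\{L(m)+\Lambda(m,k)\}. \label{eq:exact}
\end{equation}
Let $i>m_0$, and let $L$ count the customers ranked strictly below $i$. Put
\[
G_+(k)=\max_{m\ge i}\{L(m)+\Lambda(m,k)\},\qquad G_-(k)=\max_{m_0\le m<i}\{L(m)+\Lambda(m,k)\}.
\]
Then customer $i$ has left by time $S_k$ if and only if $G_+(k)\ge G_-(k)$.
\end{proposition}

\begin{proof}
Almost surely no clock rings at an arrival or departure time. Until time $T_{m+1}$ bond $m$ is inactive, so $h(m,t)=L(m)$. By \eqref{eq:wedge}, the inequality
\[
h(y,t)\ge L(m)+\ell(m,T_{m+1};y,t)
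\]
holds up to that time. It persists afterwards, because the right side is updated at every ring and the left side only at some. For $x\le k$ we have $h(k,S_k)\ge h(x,S_k)=h(x,S_x)$. This proves $\ge$ in \eqref{eq:exact}.

For the converse, put $\hat h(y,t)=\max_{m\ge m_0}\{L(m)+\ell(m,T_{m+1};y,t)\}$. The right side of \eqref{eq:exact} is $g=\max_{x\le k}\hat h(x,S_x)$. We claim that
\begin{equation}
h(y,t)\le\max\{\hat h(y,t),g\},\qquad y\ge m_0,\quad t\le S_k. \label{eq:claim}
\end{equation}
For $t\le T_{y+1}$ this follows from the term $m=y$. Both sides change only at rings of bond $y$, so there are only finitely many rings at which it could fail. Consider the first failure, at a ring of bond $y$ at time $t>T_{y+1}$.

If the bond is active, then $y>m_0$. Each function in the maximum on the right of \eqref{eq:claim} is either updated by \eqref{eq:update} or left unchanged, which gives a value at least as large. The new right side is therefore at least the update of the old one. Since \eqref{eq:claim} holds at $y\pm1$, there is no failure. If instead $t>S_y$, then $y\le k$ and
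\[
h(y,t)=h(y,S_y)\le\max\{\hat h(y,S_y),g\}=g,
\]
so again there is no failure. Taking $y=k$ and $t=S_k$ in \eqref{eq:claim} completes the proof of \eqref{eq:exact}.

Finally, move the cut so that $i$ becomes low, keeping the value $L(m_0)$ fixed. This adds one to $L(m)$ for $m\ge i$. It increases $h(k,S_k)$ exactly when $i$ has left by time $S_k$. By \eqref{eq:exact}, this is the event $\max(G_++1,G_-)>\max(G_+,G_-)$, which for integers means $G_+\ge G_-$.
\end{proof}

Let $A_k=\max\{m:T_m\le S_k\}$. For $m\ge A_k$ we have $\Lambda(m,k)=k-m$, so the terms in \eqref{eq:exact} are nonincreasing from $A_k$ onwards.

\subsection{Estimates}

The deterministic approximation to $\ell(0,0;z,t)$ is the Lipschitz function
\[
\bar\ell(z,t)=\min_{0\le a\le1}\{(1-a)z-pa(1-a)t\},
\]
which equals $\min(0,z)$ for $t\le0$. There is a constant $C$, depending only on $p$, such that for all integers $z$ and all $t,\rho\ge0$,
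\begin{equation}
\PP\big(|\ell(0,0;z,t)-\bar\ell(z,t)|\ge \rho\,(1+t)^{1/3}\big)\le C\exp(-\rho^{2/3}/C). \label{eq:tail}
\end{equation}

To see this, let $H(n,n')$ be the last passage time across an $n\times n'$ array of unit exponentials, with $n\le n'$, and let $\bar H(n,n')=(\sqrt n+\sqrt{n'})^2$. The variable $H$ is distributed as the largest eigenvalue of a complex Wishart matrix \cite{Jo}. Theorem 2 of \cite{LR} therefore implies
\[
\PP(|H/\bar H-1|\ge q)\le C\exp\big(-q\,n^{1/6}(n')^{1/2}/C\big),\qquad 0<q\le1.
\]
For $z\ge0$ we have $\PP(-\ell(0,0;z,t)\ge n)=\PP(H(n,n+z)\le pt)$. The number $\bar n=-\bar\ell(z,t)\le pt/4$ is the least real $n\ge0$ with $\bar H(n,n+z)\ge pt$, and $\partial_n\log\bar H(n,n+z)=(n(n+z))^{-1/2}$. For $d\ge4$, apply the bound at integers on either side of $\bar n$, at distance between $d/4$ and $d/2$ from it. The lower one is needed only if $d\le\bar n$. A deviation of size $d$ then has probability at most $C\exp(-d(\bar n+d)^{-1/3}/C)$, which gives \eqref{eq:tail}. The case $z<0$ follows by particle--hole symmetry.

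We write $Y=\Os(Y')$ if, for every $\delta>0$, the probability tends to one that $|Y|\le\eps^{-\delta}Y'$ holds simultaneously for all the indices under consideration. Let $M=\fl{\eps^{-2}\log(1/\eps)}$. For $|x|,|y|\le2M$ and fixed $u$, each of the quantities
\begin{equation}
\begin{gathered}
T_y-T_x-(y-x),\qquad S_y-S_x-(y-x),\qquad V_y-V_x,\\
L_u(y)-L_u(x)-(1-u)(y-x)
\end{gathered}\label{eq:walks}
\end{equation}
is $\Os(\sqrt{|y-x|})$. For sums of i.i.d.\ variables this follows from Rosenthal's inequality with a high moment, and a union bound. The sequence $V_m-(1-\eps)s_m$ is a reflected random walk with drift $-\eps$. Its increment over an interval is bounded by the largest increment of the free walk over a subinterval, and $\eps|y-x|=\Os(\sqrt{|y-x|})$ in this range. This gives the bound for $V$, and hence for $S=T+V$.

It follows that $V_m=\Os(\eps^{-1})$ and $A_k-k=V_k+\Os(\eps^{-1/2})$ for $|m|,|k|\le M$. The queue length found by customer $0$ is likewise $V_0+\Os(\eps^{-1/2})$.

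Over $M/2$ steps the drift of the free walk dominates both its fluctuations and $V_{-M}$. So, with probability tending to one, the queue empties at some index $m_0\in[-M,-M/2]$. We use this $m_0$ in Proposition~\ref{prop:exact}. We will only need $k=O(\eps^{-2})$, so all maxima may be restricted to $m_0\le m\le M$.

\subsection{Leading order}

Define
\[
F_u(z,V)=(1-u)z-(u-\alpha(u))V,\qquad F(z,V)=\inf_{0\le u<1}F_u(z,V).
\]
The function $F$ is nonpositive, Lipschitz in both variables, and concave and nondecreasing in $z$. By \eqref{eq:ident}, for $u<1$ the line $F_u$ touches $F$ at
\[
z_u=V/b(u)-V.
\]

\begin{lemma}\label{lem:first}
For $|m|\le M$ and $k\le M$,
\begin{equation}
\Lambda(m,k)=F(k-m,V_m)+\Os\Big(\sqrt{\eps^{-1}+(k-m)^+}\Big). \label{eq:first}
\end{equation}
If $p>1$, the error is $\Os(\eps^{-1/2})$.
\end{lemma}

\begin{proof}
Write $x=m+z\le M$, and let
\[
f(z)=\bar\ell(z,z+V_m)=\min_{0\le a\le1}\{(1-a)(1-pa)z-pa(1-a)V_m\}.
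\]
By \eqref{eq:walks}, $S_x-T_{m+1}=z+V_m+\Os(1+\sqrt{|z|})$ when $x\ge-2M$. This time is therefore negative for all $z\le-2V_m-2/\eps$, and there the passage value equals $z=f(z)$ exactly. For the remaining $z$, condition on the arrival and service times and apply \eqref{eq:tail} with a union bound. We obtain
\[
\ell(m,T_{m+1};x,S_x)=f(z)+\Os\big(\sqrt{\eps^{-1}+z^+}\big).
\]

The minimising $a$ in $f(z)$ is zero for $z\le-V_m$, and is continuous and nondecreasing in $z$. While $a<\min(1,1/p)$ it equals $\alpha(u)$ for some $u<1$. In that range the corresponding line is $F_u$, and $f=F$ is increasing. Beyond that range $F$ stays at $-\nu V_m$ and $f$ is nonincreasing. Hence $F$ is the running maximum of $f$, and \eqref{eq:first} follows.

If $p>1$, the choice $a=(1+1/p)/2$ shows that $f(z)\le-(p-1)^2z/4p$ for $z\ge0$. For any $\delta>0$, the values $z\ge\eps^{-1-\delta}$ then contribute to neither maximum. This gives the smaller error.
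\end{proof}

\subsection{The characteristic frame}\label{sec:frame}

To see fluctuations we fix $u\in(0,1)$ and subtract the linear height profile of density $\alpha=\alpha(u)$. Put
\begin{align*}
\tilde L(m)&=L(m)-(1-\alpha)m+p\chi T_{m+1},\\
\tilde\ell(x,s;y,t)&=\ell(x,s;y,t)-(1-\alpha)(y-x)+p\chi(t-s),\\
\tilde S(x)&=(1-\alpha)x-p\chi S_x.
\end{align*}
The quantity to be maximised in Proposition~\ref{prop:exact} becomes
\begin{equation}
L(m)+\ell(m,T_{m+1};x,S_x)=\tilde L(m)+\tilde\ell(m,T_{m+1};x,S_x)+\tilde S(x). \label{eq:split}
\end{equation}

The first term comes from the arrival end. For $L=L_u$ it is a random walk $\tilde L_u$, whose steps have mean zero by \eqref{eq:ident} and variance $b\chi\sigma^2$ by \eqref{eq:sigma}.

The second term comes from the bulk. Call $x-(1-b)t$ the \emph{transverse coordinate} of the point $(x,t)$; it is constant along characteristics. Suppose that $t>s$, that $|y-x|\le p(t-s)$, and that the transverse coordinates of the endpoints differ by $d$. Completing the square in $\bar\ell$ shows that the deterministic approximation to $\tilde\ell(x,s;y,t)$ is
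\begin{equation}
-\frac{d^2}{4p(t-s)}. \label{eq:parabola}
\end{equation}

The third term comes from the service end. For $-2M\le x\le k\le M$,
\begin{equation}
\tilde S(x)-\tilde S(k)=-(1-u)(k-x)+\Os(\sqrt{k-x})\le\Os(1). \label{eq:service}
\end{equation}

We will evaluate random walks on scales that depend on $V_0$, which is itself a function of their steps. To justify this, let $n=\fl{\eps^{-3/2}}$. Then $\eps(V_0-V_{-n})\to0$ in probability, and $V_{-n}$ is independent of the marks and of all later interarrival and service times. Hence Donsker's theorem on any scale up to $\eps^{-1}$ holds jointly with $\eps V_0\Rightarrow R(0)$, with limits independent of $R(0)$. Since $0<R(0)<\infty$, in statements about $V_0$ we may also work on the event $K^{-1}\le\eps V_0\le K$, and let $K\to\infty$ afterwards.

\begin{lemma}\label{lem:loc}
Work on this event. Let $k=O(\eps^{-1})$ and $m_*=k-z_u$, with $z_u$ evaluated at $V=V_0$. Let $J\subset[m_0,M]$ be an interval of integers containing a point within $O(\eps^{-2/3})$ of $m_*$. Suppose that on $J$
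\[
L(m)=(1-u)m+\Os\big(\eps^{-1/2}+\eps^{1/3}|m-m_*|\big).
\]
Then, with probability tending to one, every maximiser of \eqref{eq:split} over $m\in J$ and $x\le k$ satisfies
\begin{equation}
|m-m_*|\le\eps^{-4/5},\qquad k-x\le\eps^{-3/5}. \label{eq:window}
\end{equation}
\end{lemma}

\begin{proof}
The concave function $F(\cdot,V_0)$ has second derivative of order $-\eps$ on an interval of length of order $\eps^{-1}$ around $z_u$. So there is $c>0$ such that, for all $d$,
\[
F(z_u+d,V_0)\le F_u(z_u+d,V_0)-c\min(|d|,\eps d^2).
\]
Take $d=x-m-z_u$. By Lemma~\ref{lem:first} and \eqref{eq:walks}, the expression \eqref{eq:split} is at most
\[
F_u(k,V_0)-(1-u)(k-x)-c\min(|d|,\eps d^2)+\Os\big(\eps^{-1/2}+\eps^{1/3}|m-m_*|\big).
\]
Applied at the given point of $J$, Lemma~\ref{lem:first} shows that the maximum is at least $F_u(k,V_0)-\Os(\eps^{-1/2})$. Since $|m-m_*|\le|d|+(k-x)$, a maximiser must have $k-x=\Os(\eps^{-1/2})$ and $d=\Os(\eps^{-3/4})$. This implies \eqref{eq:window}.
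\end{proof}

\section{Finitely many classes}

We now prove Theorem~\ref{thm:finite}. Let customer $i$ have class $j$. A later customer is ranked below $i$ if its mark exceeds $u_{j-1}$, and an earlier one if its mark exceeds $u_j$. The counting function in Proposition~\ref{prop:exact} thus has a corner at $i$, and the tagged customer travels with a shock.

\subsection{Accumulating priorities}\label{sec:apq}

Let $|i|\le K\eps^{-2}$ and $k=i+z$, with $z=\Os(\eps^{-1})$. Define
\begin{align*}
g_+(z)&=\max_{n\ge0}\{(1-u_{j-1})n+F(z-n,V_i)\},\\
g_-(z)&=\max_{n\le0}\{(1-u_j)n+F(z-n,V_i)\},
\end{align*}
with $n$ real, except that we set $g_-=0$ if $j=N$. We claim that
\begin{equation}
G_\pm(k)=L(i)+g_\pm(z)+\Os(\eps^{-1/2}). \label{eq:Gpm}
\end{equation}
By Lemma~\ref{lem:first} and \eqref{eq:walks}, the term $m=i+n$ in $G_\pm-L(i)$ differs from the corresponding expression in braces by $\Os(\sqrt{\eps^{-1}+|n|})$. It remains to see that only $n=\Os(\eps^{-1})$ matters. For $G_+$ this holds because the terms are nonincreasing from $A_k$ onwards, and for $g_+$ because $n=(z-z_{u_{j-1}})^+$ is a maximiser. For $G_-$ and $g_-$ with $j<N$ it holds because $F\le0$ and $1-u_j>0$. If $j=N$, then $L$ is constant up to $i$, while $\Lambda\le0$ and $\Lambda(m_0,k)=0$. So $G_-=L(i)$ exactly. This proves \eqref{eq:Gpm}.

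The function $g_+(z)-(1-u_{j-1})z$ is nondecreasing, and $g_-(z)-(1-u_j)z$ is nonincreasing. Hence $g_+-g_-$ increases with slope at least $u_j-u_{j-1}$. Let
\[
z_*=V_i/b_j-V_i.
\]
Convexity of $\alpha$ gives $z_{u_{j-1}}<z_*$, and $z_*<z_{u_j}$ when $j<N$. Therefore
\[
g_+(z_*)=F_{u_{j-1}}(z_*,V_i),\qquad g_-(z_*)=F_{u_j}(z_*,V_i).
\]
The second equality also holds for $j=N$, since $F_1=0$. The two values agree by \eqref{eq:bj}.

By Proposition~\ref{prop:exact} and \eqref{eq:Gpm}, customer $i$ leaves from a site $k=i+z_*+\Os(\eps^{-1/2})$. Its waiting time is
\[
W_i=S_k-T_i=V_i+z_*+\Os(\eps^{-1/2})=V_i/b_j+\Os(\eps^{-1/2}).
\]
This proves part (i). If two such customers $i,i'$ are present together, then $i-i'=\Os(\eps^{-1})$ and so $V_i-V_{i'}=\Os(\eps^{-1/2})$, as stated after the theorem.

\subsection{Gaussian fluctuations}

Take $i=0$ and $k=z_*+\Os(\eps^{-1/2})$. For $l\in\{j-1,j\}$ put
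\[
Y_l=\tilde L_{u_l}(\fl{z_*-z_{u_l}}),
\]
except that $Y_0=Y_N=0$. The argument is positive for $l=j-1$ and negative for $l=j$. We claim that
\begin{equation}
\begin{aligned}
G_+(k)&=Y_{j-1}+(1-\alpha_{j-1})k-p\chi_{j-1}S_k+\Os(\eps^{-2/5}),\\
G_-(k)&=Y_j+(1-\alpha_j)k-p\chi_jS_k+\Os(\eps^{-2/5}).
\end{aligned}\label{eq:second}
\end{equation}
The extreme cases are exact: $G_+=k$ for $j=1$, and $G_-=0$ for $j=N$. In the other cases apply Lemma~\ref{lem:loc} with $u=u_l$, and use \eqref{eq:split}. On the window \eqref{eq:window} we have $\tilde L=Y_l+\Os(\eps^{-2/5})$. By \eqref{eq:tail} and \eqref{eq:parabola}, the bulk term is at most $\Os(\eps^{-1/3})$ there, and at $(m,x)=(\fl{m_*},k)$ it is at least $-\Os(\eps^{-1/3})$. Together with \eqref{eq:service}, this gives \eqref{eq:second}.

The difference $G_+-G_-$ is nonnegative at the site from which customer $0$ leaves, and negative at the site before. Use \eqref{eq:second} at these two sites, together with $S_0=V_0$ and $p(\chi_j-\chi_{j-1})=(b_j-1)(\alpha_j-\alpha_{j-1})$. The result is
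\[
b_jW_0-V_0=\big(S_{\fl{z_*}}-S_0-z_*\big)+\frac{Y_j-Y_{j-1}}{\alpha_j-\alpha_{j-1}}+\Os(\eps^{-2/5}).
\]

By \eqref{eq:walks}, the server does not idle between the indices $0$ and $z_*$. Up to a sign and an $O(1)$ error, the first term is therefore a sum of $|\fl{z_*}|$ centred service times, where $|z_*|=|1-b_j|V_0/b_j$. When $0<l<N$, the walk in $Y_l$ is evaluated after
\[
|z_*-z_{u_l}|=\frac{|b(u_l)-b_j|}{b(u_l)}\,\frac{V_0}{b_j}=\frac{p(\alpha_j-\alpha_{j-1})}{b(u_l)}\,\frac{V_0}{b_j}
\]
steps, up to rounding, each of variance $b(u_l)\chi_l\sigma_l^2$. The three walks use, respectively, the service times, the earlier arrivals and the later arrivals, so their increments are independent. Donsker's theorem, in the form given in Section~\ref{sec:frame}, now proves part (ii). \qed

\section{Continuous priorities}

When the priorities are continuous the corner in $L$ disappears. The maxima $G_+$ and $G_-$ then agree to order $\eps^{-1/2}$, and the comparison between them is decided at order $\eps^{-1/3}$.

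\subsection{KPZ fluctuations}

We prove Theorem~\ref{thm:kpz} using the Airy sheet convergence theorem of \cite{ACH}. In our notation its totally asymmetric case reads as follows. Fix $\alpha\in(0,1)$, let $\tau\to\infty$ be deterministic, and let $w,\eta$ be as in \eqref{eq:scales}. Then
\begin{equation}
\eta^{-1}\tilde\ell\big(\fl{w\xi},0;\fl{(1-b)\tau+w\zeta},\tau\big)\Rightarrow\cS(\xi,\zeta), \label{eq:ACH}
\end{equation}
locally uniformly in $(\xi,\zeta)$. Our $\tau$ is random but independent of the clocks. By conditioning, \eqref{eq:ACH} still holds, with a limit independent of all limits formed from the arrivals, services and marks.

Fix $\zeta\in\mathbb R$ and put $k=\fl{(1-b)\tau+w\zeta/b}$. By \eqref{eq:walks},
\begin{equation}
S_k=\tau+w\zeta/b+o(w),\qquad T_{i_l}=w\xi_l/b+o(w). \label{eq:times}
\end{equation}
Here and below $o(\cdot)$ is meant in probability. We must find the limit of the event that customer $i_l$ has left by time $S_k$. Every step holds jointly for all $l$ and for finitely many $\zeta$.

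\paragraph{The two ends.}
Let $u'=u+\theta_lb\eta/w$ be the mark of $i_l$, so that $u'-u=O(\eps^{1/3})$. Given the arrival and service times, Bernstein's inequality shows that the counting function for $i_l$ satisfies
\begin{equation}
L(m)=L_u(m)-(u'-u)m+\Os\big(1+\sqrt{\eps^{1/3}|m|}\big). \label{eq:tilt}
\end{equation}
Since $m_*=O(\eps^{-2/3})$, Lemma~\ref{lem:loc} applies to both $G_+$ and $G_-$. We may therefore restrict $(m,x)$ to the window \eqref{eq:window}. There the transverse coordinates of $(m,T_{m+1})$ and $(x,S_x)$, divided by $w$, are
\[
\hat\xi_m=bm/w+o(1),\qquad \hat\zeta_x=\zeta+o(1),
\]
uniformly, and $|\hat\xi_m|\le\eps^{-1/6}$.

We have $\chi w=2\eta^2$, so \eqref{eq:tilt} and Donsker's theorem give
\begin{equation}
\eta^{-1}\tilde L(\fl{w\xi/b})\Rightarrow\sigma B(\xi)-\theta_l\xi \label{eq:donsker}
\end{equation}
locally uniformly. The same $B$ appears for every $l$. By Section~\ref{sec:frame} and Brownian scaling it is independent of $R(0)$. Kolmogorov's maximal inequality on dyadic blocks also shows that
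\begin{equation}
\max_m\ \frac{|\tilde L(m)|}{\eta\,(1+|\hat\xi_m|)}\quad\text{is tight}, \label{eq:linear}
\end{equation}
where $m$ ranges over the window.

\paragraph{Straightening the boundaries.}
The passage values in \eqref{eq:split} start and end at varying times, whereas \eqref{eq:ACH} concerns fixed times. We compare them by a slow decorrelation argument, in the spirit of \cite{CFP,CLW}. Let $\Delta=\tau^{9/10}$. Define $\cS^\pm(\xi,\zeta')$ to be $\eta^{-1}\tilde\ell$ from transverse coordinate $w\xi$ at time $\mp\Delta$ to transverse coordinate $w\zeta'$ at time $\tau\pm\Delta$, with sites rounded down.

On the window, $|T_{m+1}|$ and $|S_x-\tau|$ are $o(\Delta)$. Join each of the points $(m,T_{m+1})$ along its characteristic to the times $\pm\Delta$, and each of the points $(x,S_x)$ to the times $\tau\pm\Delta$. By \eqref{eq:tail} and \eqref{eq:parabola}, all these segments have $\tilde\ell=\Os(\eps^{-3/10})=o(\eta)$. So \eqref{eq:triangle} gives, uniformly on the window,
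\begin{equation}
\cS^-(\hat\xi_m,\hat\zeta_x)-o(1)\le\eta^{-1}\tilde\ell(m,T_{m+1};x,S_x)\le\cS^+(\hat\xi_m,\hat\zeta_x)+o(1). \label{eq:sandwich}
\end{equation}
In the same way $\cS^-\le\cS^++o(1)$ at each fixed point. By \eqref{eq:ACH}, each of $\cS^\pm$ converges to an Airy sheet. Any joint subsequential limit consists of two ordered continuous functions with the same law, and these must coincide. Thus $\cS^-$ and $\cS^+$ converge jointly to a single sheet $\cS$.

\paragraph{Distant starting points.}
For an integer $n$ with $|n|\le2\eps^{-1/6}$, let $E_n$ be the event that $\cS^+(\xi,\zeta')\ge-\xi^2/2$ for some $\xi\in[n,n+1]$ and some $\zeta'\in[\zeta-1,\zeta+1]$. We claim that, for small $\eps$ and all such $n$ with $|n|$ larger than a constant,
\begin{equation}
\PP(E_n)\le C\exp(-|n|^{4/3}/C). \label{eq:En}
\end{equation}

Condition on $\tau$, and put $\tau'=\tau+2\Delta$ and $\kappa=\tau/\tau'$, so that $\kappa\to1$. Let $P_-$ be the point with transverse coordinate $w(2n-\zeta)$ at time $-\Delta-\tau'$. Let $P_+$ be the point with transverse coordinate $w(2\zeta-n)$ at time $\tau+\Delta+\tau'$. On $E_n$, choose a pair $(\xi,\zeta')$ realising the event, using only the clocks in $[-\Delta,\tau+\Delta]$. Join its two endpoints to $P_-$ and $P_+$. Since $w|n|=o(\tau)$ and $|1-b|<p$, formula \eqref{eq:parabola} applies to all these segments. Note also that $w^2=4p\tau\eta$.

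The two added segments use clocks that are independent of this choice. By \eqref{eq:tail}, with conditional probability at least $1/2$ both have $\eta^{-1}\tilde\ell\ge-\kappa n^2-C|n|$. In that case \eqref{eq:triangle} gives
\[
\eta^{-1}\tilde\ell(P_-;P_+)\ge-(2\kappa+\tfrac12)n^2-C'|n|.
\]
The deterministic approximation to the left side is $-3\kappa n^2+O(|n|)$, so it is exceeded by at least $n^2/4$. A second use of \eqref{eq:tail} proves \eqref{eq:En}.

\paragraph{The limit.}
Sum \eqref{eq:En} over large $|n|$, and combine it with \eqref{eq:service}, \eqref{eq:linear} and \eqref{eq:sandwich}. With high probability, the terms with large $|\hat\xi_m|$ are then smaller than those with $x=k$ and $m\in\{i_l-1,i_l\}$. So $\hat\xi_m$ is tight at the maximisers of both $G_+$ and $G_-$. On compact sets we use \eqref{eq:donsker} and \eqref{eq:sandwich}, with \eqref{eq:service} for the upper bound and $x=k$ for the lower bound. This gives
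\begin{equation}
\eta^{-1}\big(G_\pm(k)-\tilde S(k)\big)\Rightarrow\max_{\pm(\xi-\xi_l)\ge0}\{\sigma B(\xi)-\theta_l\xi+\cS(\xi,\zeta)\}. \label{eq:limitmax}
\end{equation}

Given $\cS$, the expression in braces is a continuous Gaussian process with nondegenerate increments. Its maximiser over $\mathbb R$ is almost surely unique \cite[Lemma 2.6]{KP}. The two limits in \eqref{eq:limitmax} can therefore agree only if $\Xi_{\theta_l}(\zeta)=\xi_l$. The Airy sheet is invariant in law under diagonal shifts \cite{DOV}, and $B$ has stationary increments. So the law of $\Xi_\theta(\zeta)-\zeta$ does not depend on $\zeta$, and a tie has probability zero for all but countably many $\zeta$.

For such $\zeta$, Proposition~\ref{prop:exact} shows that the indicator that $i_l$ has left by time $S_k$ converges in law to the indicator of $\Xi_{\theta_l}(\zeta)\ge\xi_l$. The quadrangle inequality for the Airy sheet \cite{DOV} makes $\Xi_\theta$ nondecreasing. Hence $Z_\theta(\xi)$ is finite, and
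\[
\{Z_\theta(\xi)<\zeta\}\subset\{\Xi_\theta(\zeta)\ge\xi\}\subset\{Z_\theta(\xi)\le\zeta\}.
\]
With \eqref{eq:times} this proves \eqref{eq:joint}. Shift invariance also shows that $Z_0(0)$ has the law of $-\Xi_0(0)$. This law is symmetric, which gives \eqref{eq:one}. \qed

\subsection{The condensate}

It remains to prove Theorem~\ref{thm:cond}. The queue just after time $S_0$ occupies the sites $1,\dots,Q$, where $Q=A_0=V_0+\Os(\eps^{-1/2})$. Bond $Q$ has not yet been active, so \eqref{eq:exact} gives
\begin{equation}
Q(u)=L_u(Q)-\max_{m\ge m_0}\{L_u(m)+\Lambda(m,0)\}. \label{eq:Qu}
\end{equation}
For fixed $u\in(0,1)$, repeat the proof of \eqref{eq:Gpm} with both $u_{j-1}$ and $u_j$ replaced by $u$. It shows that the maximum is $F_u(0,V_0)+\Os(\eps^{-1/2})$. Hence
\[
Q(u)=(1-\alpha(u))V_0+\Os(\eps^{-1/2}),
\]
which proves part (i).

Now let $p>1$ and $u=1-\eps y$. The law of large numbers gives $\eps L_u(\fl{s/\eps^2})\to ys$, locally uniformly in probability. We have $F(z,V)\le-\nu V$, with equality for $z\ge V/(p-1)$. Lemma~\ref{lem:first} therefore gives
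\[
\Lambda(m,k)\le-\nu V_m+\Os(\eps^{-1/2}),
\]
with equality up to the same error when $k-m\ge\eps^{-3/2}$.

Take $k=\fl{t/\eps^2}$ with $t\ge0$. The terms with $m>A_k=k+\Os(\eps^{-1})$ can be discarded. The terms with $m<-K\eps^{-2}$ are at most $L_u(\fl{-K\eps^{-2}})$, which is asymptotic to $-Ky/\eps$, so they are negligible for large $K$. By \eqref{eq:rbm}, the maxima over $m<0$ and over $m\ge0$, multiplied by $\eps$, converge jointly for $t>0$ to
\begin{equation}
-C(y)=\max_{s\le0}\{ys-\nu R(s)\}\qquad\text{and}\qquad\max_{0\le s\le t}\{ys-\nu R(s)\}. \label{eq:twomax}
\end{equation}
For $t=0$ the overall maximum, multiplied by $\eps$, converges to $-C(y)$. Since $\eps L_u(Q)\to0$, equation \eqref{eq:Qu} gives $\eps Q(1-\eps y)\Rightarrow C(y)$, jointly with $\eps Q\Rightarrow R(0)$.

To identify $C(y)$, note that
\[
R(0)-C(y)/\nu=\max_{s\le0}\{R(0)-R(s)+(\beta-1)s\}.
\]
This maximum is attained at or after the last zero of $R$ before time $0$. From that zero onwards $R(0)-R(s)=X(0)-X(s)$, while $R(0)-R(s)\ge X(0)-X(s)$ for every $s\le0$. The maximum is therefore $R_\beta$, and $C(y)=\nu(R_1-R_\beta)$.

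Finally, give customer $0$ the mark $1-\eps y$. Let $\Theta$ be the first time $t\ge0$ at which $yt-\nu R(t)$ reaches $-C(y)$. Since $C(y)>0$, this happens before $R$ reaches zero. So $\Theta$ is the time taken by a Brownian motion with drift $\beta$ and variance $\gamma^2$ to rise by the independent amount $R_\beta$. Its law has no atoms, and the level is exceeded immediately afterwards. For each $t>0$ the two maxima in \eqref{eq:twomax} thus differ almost surely, and the second is the larger exactly when $\Theta<t$. As $\eps^2S_k\to t$, Proposition~\ref{prop:exact} gives $\eps^2W_0\Rightarrow\Theta$. The first passage transform is
\[
\mathbb E\big[e^{-q\Theta}\,\big|\,R_\beta\big]=\exp\Big(-R_\beta\,\frac{\sqrt{\beta^2+2\gamma^2q}-\beta}{\gamma^2}\Big),
\]
and averaging over the exponential variable $R_\beta$ gives \eqref{eq:lst}. \qed

\section{Conclusion}

The order of service in the PEP is decided by a last passage problem between the two ends of the queue. In heavy traffic its leading order is Kleinrock's accumulating priority rule, with rates fixed by the density of de Gier and Finn. The exclusion dynamics appears at the next order. A customer in one of finitely many classes travels with a shock and has Gaussian fluctuations. A customer with a continuously distributed priority travels along a characteristic and has KPZ fluctuations.

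The condensation can be read in terms of the jam of \cite{dGF}, which becomes infinite in the overloaded queue when $p\alpha>\mu$. In heavy traffic $p\alpha(u)<1$ at every level $u<1$. However, $p\alpha(u)\to1$ as $u\uparrow1$ exactly when $p\ge1$, so the least urgent customers then sit at the edge of the jamming transition. For $p>1$ they hold a fraction $1-1/p$ of the queue. As $p\to\infty$ this fraction tends to one, as in the classical heavy traffic limit for strict priorities \cite{Wh}.

We have not treated the scaling window around $p=1$, or the far tails of the waiting times at fixed load. Class-dependent service times would also need further work. Proposition~\ref{prop:exact} is a pathwise statement, but our estimates use the independence of the departure times from the overtaking.

\end{document}
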